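# Recursive Estimation under Dynamic Quantile Preferences: The Cost of Limited Memory on a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether recursive quantile estimation loses anything against storing the data when the quantiles are linked by a Bellman equation. We study finite discounted Markov decision processes with quantile preferences. A stream delivers one transition per state-action pair in each round, and error is measured by a shift $\varepsilon$ of the quantile level. We find the exact finite-sample law of the empirical estimator. We also give exponential confidence bounds for a stochastic gradient recursion with two registers per pair, assuming only a bound on the reward quantiles.

Our main result concerns models with $S$ states, two actions and effective horizon $H$. If the sample or the transition counts can be stored, the worst-case number of rounds needed is of order $\varepsilon^{-2}\log S$. It is of order $H\varepsilon^{-2}\log S$ for every memory size from nearly linear in $S$ up to an arbitrarily small polynomial factor below that storage cost. This holds for large $S$ when $\varepsilon$ is polynomially small in $S$, $H$ is at most a small power of $S$, and the tolerance in value is one fifth of the value range. The recursion attains the second rate. Both rates also hold for identifying a near-optimal policy.

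**Keywords:** Finite sample bounds, quantile preferences, stochastic gradient descent, memory lower bounds, model-free reinforcement learning

## 1. Introduction

A quantile can be estimated without storing the sample. The stochastic gradient descent (SGD) recursion of Robbins and Monro (1951) keeps one number and moves it up or down after each observation. For smooth distributions with positive density at the quantile, its average has the same Gaussian limit as the sample quantile (Bardou et al., 2009). Chen, Keilbar and Wu (2023) proved exponential finite-sample bounds for this average without moment conditions. They used the bounds to select the best arm of a bandit for an agent with quantile preferences. These results suggest that such an agent gives up little by discarding her data.

We examine this suggestion in the dynamic model of de Castro and Galvao (2019), which Chen et al. (2023) mention in motivating their application. Actions now affect future states. The agent maximizes a quantile of the current reward plus the discounted continuation value, so each quantile to be estimated depends on the others. We measure error by a shift $\varepsilon$ of the quantile level, which requires no smoothness. Let $S$ be the number of states and $H$ the effective horizon. Each round of data contains one transition from every state-action pair.

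We prove three results.

1. The empirical estimator has exactly the law of the true solution evaluated at independent Beta distributed quantile levels. Its accuracy in level therefore does not depend on $H$.
2. An SGD recursion with two registers per pair needs $H\varepsilon^{-2}$ rounds, up to logarithmic factors. It requires only a bound on the quantiles of the one-step rewards.
3. The extra factor $H$ is unavoidable in the worst case, unless the memory is almost large enough to hold the sample or the transition counts. The upper and lower bounds match up to constants.

The third result is the main one. It is proved for large $S$, with $\varepsilon\le S^{-\eta}$ and $2\le H\le S^{\eta/64}$ for any fixed $\eta\in(0,1)$, and with value tolerance $H/5$. It covers all algorithms on the stream, whatever their computational cost. It does not cover learners who choose which pairs to sample.

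In reinforcement learning, an algorithm is called model-free if it uses less memory than the transition model would occupy (Strehl et al., 2006; Jin et al., 2018). Whether this restriction costs data is a basic question in that field. For expected rewards at high accuracy it costs at most logarithmic factors: variance-reduced methods with linear memory attain the minimax rate in our sampling scheme (Azar et al., 2013; Sidford et al., 2018; Wainwright, 2019). Known separations restrict how the learner observes states (Sun et al., 2019) or concern particular algorithms (Tu and Recht, 2019). We are not aware of an earlier polynomial separation for finite decision processes that follows from a memory bound alone.

The closest earlier algorithm is that of Jiang and Powell (2018), who use quantile SGD within finite-horizon dynamic programming under regularity conditions on the distributions. Similar updates drive quantile temporal-difference learning (Dabney et al., 2018; Rowland et al., 2024). Its target is the distribution of the total return, for which Cheng and Zhang (2026) obtain near-minimax rates. Sample complexities are also known for recursive conditional value-at-risk, optimized certainty equivalents and entropic risk (Deng et al., 2025; Mortensen and Talebi, 2026; Bahrami et al., 2026). Those results measure error in value and impose no memory constraint. Maximizing a single quantile of the total return is a different problem (Li et al., 2022; Alipour-Vaezi et al., 2026).

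Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 applies them to the choice of a policy. Section 5 concludes. The proofs for Section 3 are in Section 6.

For a real random variable $Z$ and $u\in(0,1)$, let $q_u(Z)=\inf\{z:\mathbb P(Z\le z)\ge u\}$. Inequalities between vectors, and additions of scalars to vectors, are coordinatewise. We write $|\cdot|_\infty$ for the maximum norm and $[p]=\{1,\dots,p\}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the quantile level $\tau$ and on $\eta$.

## 2. Overview of the Problem

Consider $S$ states and a finite set of actions. Index the state-action pairs $(s,a)$ by $i\in[p]$. Pair $i$ produces a real reward $R_i$ and a next state $X_i$, with an arbitrary joint law. The discount factor is $\delta\in[0,1)$, and $H=1/(1-\delta)$. For $y\in\mathbb R^p$ and levels $u\in(0,1)^p$, define

$$
Z_i(y)=R_i+\delta\max_a y_{(X_i,a)},\qquad (T_uy)_i=q_{u_i}\big(Z_i(y)\big).
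$$

A scalar $u$ means that all levels are equal. The map $T_u$ is monotone and satisfies $T_u(y+c)=T_uy+\delta c$ for scalars $c$. Hence it is a $\delta$-contraction in $|\cdot|_\infty$, with a unique fixed point $Q(u)$. Iterating $T_u$ gives the comparison principle

$$
y\le T_uy\ \Rightarrow\ y\le Q(u),\qquad y\ge T_uy\ \Rightarrow\ y\ge Q(u). \tag{1}
$$

In particular, $Q(u)$ is nondecreasing in $u$.

Our target is $Q(\tau)$, the vector of action values of a $\tau$-quantile maximizer. For $\delta=0$ it is the vector of $p$ marginal quantiles studied by Chen et al. (2023). Throughout, $0<\varepsilon<\min(\tau,1-\tau)$. We call $y$ **$(\varepsilon,\Delta)$-accurate** if

$$
Q(\tau-\varepsilon)-\Delta\le y\le Q(\tau+\varepsilon)+\Delta .
$$

In round $k=1,2,\dots$ we observe a copy $(R_{i,k},X_{i,k})$ of $(R_i,X_i)$ for every $i$. All copies are independent. Write $Z_{i,k}(y)$ for the corresponding copy of $Z_i(y)$.

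The **empirical estimator** $\widehat Q_n(\tau)$ is the fixed point obtained by replacing each law with its empirical version. Its $i$th coordinate is thus the $\lceil n\tau\rceil$th smallest of the numbers $Z_{i,k}(\widehat Q_n(\tau))$, $k\le n$.

The **recursive estimator** $\underline Y_k$ is given by

$$
\begin{aligned}
Y_{i,k+1}&=Y_{i,k}+\gamma_k\big(\tau-\mathbf 1\{Z_{i,k+1}(\underline Y_k)\le Y_{i,k}\}\big),\\
\underline Y_{i,k+1}&=\max\big(\underline Y_{i,k},\,Y_{i,k+1}-b_{k+1}\big),
\end{aligned}\tag{2}
$$

with deterministic steps $\gamma_k$ and offsets $b_k$. The first line is the usual quantile SGD step. The second keeps a running maximum of lower confidence bounds in place of the Polyak-Ruppert average.

An **$M$-bit algorithm** carries a state in $\{0,1\}^M$ from one round to the next. Its update is any measurable function of this state, the round number, the data of the round and a random seed independent of the data. Its output is a function of the final state and the seed. The seed and the computations within a round are free of charge.

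## 3. Theoretical Results

### 3.1 The Exact Law of the Empirical Estimator

A sample quantile has the law of the true quantile function evaluated at a uniform order statistic. This classical identity survives the coupling through the Bellman equation.

**Theorem 3.1** *Let $U=(U_1,\dots,U_p)$ have independent $\mathrm{Beta}(\lceil n\tau\rceil,\,n+1-\lceil n\tau\rceil)$ coordinates. For every model of Section 2 and every $n\ge1$,*

$$
\widehat Q_n(\tau)\overset{d}{=}Q(U). \tag{3}
$$

*Moreover, with probability at least $1-2pe^{-2n\varepsilon^2}$,*

$$
T_{\tau-\varepsilon}\widehat Q_n(\tau)\le\widehat Q_n(\tau)\le T_{\tau+\varepsilon}\widehat Q_n(\tau), \tag{4}
$$

*and on this event $\widehat Q_n(\tau)$ is $(\varepsilon,0)$-accurate.*

Applying (3) at the levels $\tau\pm\varepsilon$ yields computable confidence bounds,

$$
\mathbb P\big(\widehat Q_n(\tau-\varepsilon)\le Q(\tau)\le\widehat Q_n(\tau+\varepsilon)\big)\ge1-2pe^{-2n\varepsilon^2}.
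$$

The proof freezes one coordinate, in the manner of the absorbing-state construction of Agarwal et al. (2020). For quantiles, the remaining scalar equation turns out to be solved exactly by an order statistic of i.i.d. variables.

Errors in level translate into errors in value under a density condition. Suppose that each $Z_i(Q(\tau))$ has a density of at least $c_0$ within distance $2\varepsilon/c_0$ of $Q_i(\tau)$. Then contraction gives

$$
|Q(\tau\pm\varepsilon)-Q(\tau)|_\infty\le H\,|T_{\tau\pm\varepsilon}Q(\tau)-Q(\tau)|_\infty\le H\varepsilon/c_0 .
$$

### 3.2 Confidence Bounds for the Recursive Estimator

**Assumption 3.1** *A constant $B>0$ is known such that $|q_\tau(R_i)|\le B$ for all $i$.*

For a confidence parameter $\ell\ge1$, run (2) with

$$
Y_0=\underline Y_0=-BH,\qquad \lambda=\frac{\varepsilon^2}{30H\ell},\qquad b_k=B(1-\lambda)^k,\qquad \gamma_k=\frac{\varepsilon b_k}{3\ell}. \tag{5}
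$$

**Theorem 3.2** *Under Assumption 3.1 and with the choices (5), the following holds for all $k\le n$ with probability at least $1-2p(1+n\varepsilon^2)e^{-\ell}$:*

$$
\underline Y_k\le T_{\tau+\varepsilon}\underline Y_k,\qquad Q(\tau-\varepsilon)-4Hb_k\le\underline Y_k\le Q(\tau+\varepsilon). \tag{6}
$$

*This remains true if each $Y_{i,k+1}$ is rounded, when it is computed, with error at most $\varepsilon\gamma_k/4$.*

Thus $\lceil30H\ell\varepsilon^{-2}\log(4BH/\Delta)\rceil$ rounds give $(\varepsilon,\Delta)$-accuracy for $0<\Delta<4BH$. Densities and moments need not exist. The idea of keeping the iterate below its Bellman image comes from the monotonicity technique that Sidford et al. (2018) use for expected rewards.

### 3.3 The Cost of Limited Memory

The two preceding theorems differ by a factor $H$. We now show that the memory constraint forces this factor.

Let $\mathcal M$ be the class of models with $S$ states, two actions and a given horizon $H$, in which the reward is $1$ at one known state $\top$ and $0$ elsewhere. Only the transition probabilities are unknown, and all values lie in $[0,H]$. Let $n^*(M)$ be the least number of rounds after which some $M$-bit algorithm is $(\varepsilon,H/5)$-accurate with probability at least $2/3$ on every model in $\mathcal M$. Put

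$$
M^*=S\min(S,\varepsilon^{-2}).
$$

Up to logarithmic factors, $M^*$ is the cost of storing the transition counts or $\varepsilon^{-2}$ rounds of data, whichever is cheaper.

**Theorem 3.3** *Fix $\tau,\eta\in(0,1)$. There are positive constants $c,C,S_0$, depending only on $\tau$ and $\eta$, such that the following holds whenever*

$$
S\ge S_0,\qquad 2\le H\le S^{\eta/64},\qquad 0<\varepsilon\le S^{-\eta}.
$$

*(a) For every $M$ we have $n^*(M)\ge c\,\varepsilon^{-2}\log S$. If $M\ge CM^*\log^2(S/\varepsilon)$, then $n^*(M)\le C\varepsilon^{-2}\log S$.*

*(b) If $M\le S^{-\eta}M^*$, then*

$$
n^*(M)\ge c\,H\varepsilon^{-2}\log S .
$$

*If $M\ge CS\log(S/\varepsilon)$, then $n^*(M)\le CH\varepsilon^{-2}\log S$, and the recursion (2) attains this bound.*

For example, let $\varepsilon=S^{-1/2}$ and $\eta\le1/2$. Raising the memory from order $S\log S$ to $S^{2-\eta}$ bits then saves at most a constant factor of data. Raising it further to order $S^2\log^2S$ saves a factor of order $H$.

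The hard models consist of order $H$ layers. In each layer one state has a slightly biased transition law, and the identity of that state determines the direction of the bias in the next layer. With the data stored, all layers can be decoded from the same $O(\varepsilon^{-2}\log S)$ rounds. With little memory, the data on a layer are nearly useless until the previous layer has been decoded.

A single layer resembles the detection problems of Shamir (2014) and Dagan and Shamir (2018); see also Raz (2016) for memory bounds in learning parities. The linking of layers is inspired by pointer chasing (Nisan and Wigderson, 1993), which Guha and McGregor (2009) used for selection in streams. Here all layers are observed together and repeatedly, so we use a direct change-of-measure argument.

**Remark 3.4** The lower bounds do not depend on the rewards having atoms. Add to every reward independent noise with a known smooth density supported on $[-1/50,1/50]$. This moves all values by at most $H/50$, and the proofs still apply. The hard models do lack a uniform positive lower bound on the density near the quantile. We make no lower bound claim under that additional assumption.

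## 4. Application to Best Policy Identification

### 4.1 Near-Optimal Policies

A policy $\pi$ assigns an action to each state. Define $T_u^\pi$ by replacing $\max_a y_{(X_i,a)}$ with $y_{(X_i,\pi(X_i))}$, and let $Q^\pi(u)$ be its fixed point. The comparison principle (1) applies to $T_u^\pi$ too, and $Q^\pi(u)\le Q(u)$. We call $\pi$ **$(\varepsilon,\Delta)$-optimal** if, for every state $s$,

$$
Q^\pi_{(s,\pi(s))}(\tau+\varepsilon)\ge\max_aQ_{(s,a)}(\tau-\varepsilon)-\Delta . \tag{7}
$$

Relaxing the level in this way is standard for quantile bandits (Szörényi et al., 2015; Howard and Ramdas, 2022).

### 4.2 Algorithms and Sample Complexity

A policy is greedy for $y$ if $\pi(s)$ maximizes $y_{(s,a)}$ over $a$ at every state.

**Theorem 4.1** *On the event (4), every greedy policy for $\widehat Q_n(\tau)$ is $(\varepsilon,0)$-optimal. On the event (6), every greedy policy for $\underline Y_k$ is $(\varepsilon,4Hb_k)$-optimal.*

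**Proof** In both cases the estimate $y$ satisfies $y\le T_{\tau+\varepsilon}y$ and $y\ge Q(\tau-\varepsilon)-\Delta$, with the stated $\Delta$. If $\pi$ is greedy, then $T^\pi_{\tau+\varepsilon}y=T_{\tau+\varepsilon}y\ge y$. Hence $Q^\pi(\tau+\varepsilon)\ge y$. Evaluating this at $(s,\pi(s))$ gives (7). ■

**Theorem 4.2** *Theorem 3.3 holds under the same conditions when the algorithm must output an $(\varepsilon,H/5)$-optimal policy instead of an estimate.*

**Proof** The upper bounds follow from Theorem 4.1, with the parameters in Step 1 of Section 6.3.

The hard models in Section 6.3 contain *decision states*. At such a state, one action has value at least $H/2$ and the other has value $0$, for all levels in $[\tau-\varepsilon,\tau+\varepsilon]$. Both lower bounds are proved for the task of naming the better action at all decision states. Since $Q^\pi\le Q$, a policy satisfying (7) with $\Delta=H/5$ solves that task. ■

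## 5. Conclusion

Under dynamic quantile preferences, the empirical estimator has an exact law whose accuracy in level does not depend on the horizon. In the regime of Theorem 3.3, this accuracy requires nearly enough memory to store the sample or the model. With polynomially less memory, the worst-case amount of data grows by a factor of order $H$, and a two-register SGD recursion is optimal. The corresponding question for learners who choose which pairs to sample remains open.

## 6. Proofs for Results in Section 3

### 6.1 Proof of Theorem 3.1

We first reduce one coordinate of the fixed point equation to an ordinary quantile problem. Fix $i$, and let $G_l$, $l\ne i$, be $\delta$-Lipschitz functions on $(\mathbb R^p,|\cdot|_\infty)$. For $z\in\mathbb R$, contraction gives a unique vector $y(z)$ with

$$
y_i(z)=z,\qquad y_l(z)=G_l(y(z))\quad(l\ne i).
$$

Since $|y(z)-y(z')|_\infty\le\max\{|z-z'|,\ \delta|y(z)-y(z')|_\infty\}$, the map $y(\cdot)$ is $1$-Lipschitz. For a reward $r$ and a state $x$, the function

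$$
z\mapsto z-r-\delta\max_ay_{(x,a)}(z) \tag{8}
$$

therefore has all its difference quotients in $[1-\delta,2]$. Let $\zeta(r,x)$ be its unique zero, which is continuous in $r$.

**Lemma 6.1** *Let $(R,X)$ have any law. Put $Z(y)=R+\delta\max_ay_{(X,a)}$ and $z_u=q_u(\zeta(R,X))$. Then $q_u(Z(y(z)))\le z$ if $z\ge z_u$, and $q_u(Z(y(z)))\ge z$ if $z\le z_u$.*

**Proof** The events $\{Z(y(z))\le z\}$ and $\{\zeta\le z\}$ coincide, which proves the first claim. For $t>0$, the slope bounds for (8) give

$$
\{Z(y(z))\le z-t\}\subseteq\{\zeta\le z-t/2\}.
$$

If $z\le z_u$, the right-hand event has probability less than $u$. Letting $t\downarrow0$ proves the second claim. ■

Consequently, $y(z_u)$ is the fixed point of the operator whose $i$th coordinate is $q_u(Z(\cdot))$ and whose other coordinates are the $G_l$. This applies to the true law of pair $i$ and to its empirical law, with the same functions $y(\cdot)$ and $\zeta$.

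Take $U$ independent of the data. For $0\le i\le p$, let $G^{(i)}$ be the operator that agrees with $T_U$ in its first $i$ coordinates and with the empirical operator in the others. Fix $i\ge1$, and condition on $U_1,\dots,U_{i-1}$ and on the data of the pairs $l>i$. The operators $G^{(i-1)}$ and $G^{(i)}$ then share fixed coordinates $G_l$, $l\ne i$. Their fixed points are, respectively,

$$
y(\hat z)\qquad\text{and}\qquad y(z_{U_i}).
$$

Here $z_u$ refers to the true law of pair $i$, and $\hat z$ is the $\lceil n\tau\rceil$th smallest of the i.i.d. variables $\zeta(R_{i,k},X_{i,k})$, $k\le n$. The quantile transformation gives $\hat z\overset d=z_{U_i}$. So the two fixed points have the same law. Passing from $G^{(0)}$ to $G^{(p)}$ proves (3).

For (4), fix $i$, condition on the data of all other pairs, and take the $G_l$ to be their empirical coordinates. Then $\widehat Q_n(\tau)=y(\hat z)$. Hoeffding's inequality for binomial variables gives

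$$
\mathbb P(U_i<\tau-\varepsilon)\le e^{-2n\varepsilon^2},\qquad \mathbb P(U_i>\tau+\varepsilon)\le e^{-2n\varepsilon^2}.
$$

Hence $z_{\tau-\varepsilon}\le\hat z\le z_{\tau+\varepsilon}$ with probability at least $1-2e^{-2n\varepsilon^2}$. On this event, Lemma 6.1 for the true law gives the $i$th coordinate of (4). A union bound and (1) finish the proof. ■

### 6.2 Proof of Theorem 3.2

We control the noise on all time intervals at once and then argue pathwise. Put $\Gamma_{j,k}=\sum_{l=j}^{k-1}\gamma_l$. By (5),

$$
b_j-b_k=\frac{\varepsilon\,\Gamma_{j,k}}{10H}. \tag{9}
$$

Let $F_{i,l}$ be the conditional probability of $\{Z_{i,l+1}(\underline Y_l)\le Y_{i,l}\}$ given the first $l$ rounds. Then

$$
Y_{i,l+1}-Y_{i,l}=\gamma_l(\tau-F_{i,l})+\gamma_l\xi_{i,l}+e_{i,l}.
$$

Here $\xi_{i,l}$ is a martingale difference with conditional range of length at most one, and $|e_{i,l}|\le\varepsilon\gamma_l/4$ is the rounding error. Also $|Y_{i,l+1}-Y_{i,l}|\le(1+\varepsilon/4)\gamma_l$.

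**The noise.** Fix $i$ and a starting time $j_0$. Apply Hoeffding's lemma with parameter $\pm2\varepsilon/\gamma_{j_0}$, followed by the maximal inequality for nonnegative supermartingales. With probability at least $1-2e^{-\ell}$, for all $k\ge j_0$,

$$
\Big|\sum_{l=j_0}^{k-1}\gamma_l\xi_{i,l}\Big|\le\frac\varepsilon4\Gamma_{j_0,k}+\frac{\ell\gamma_{j_0}}{2\varepsilon}.
$$

We work on the event that this holds for all $i$ and all multiples $j_0\le n$ of $\lceil\varepsilon^{-2}\rceil$. This event has at least the probability stated in the theorem.

Given $j\le k\le n$, let $j_0$ be the largest such multiple not exceeding $j$. Then $\Gamma_{j_0,j}\le\gamma_{j_0}\varepsilon^{-2}$ and $\gamma_{j_0}\le(30/29)\gamma_j$. Subtracting two sums that start at $j_0$ and adding the rounding errors gives

$$
\Big|\sum_{l=j}^{k-1}(\gamma_l\xi_{i,l}+e_{i,l})\Big|\le\frac\varepsilon2\Gamma_{j,k}+\frac{2\ell\gamma_j}{\varepsilon}\le\frac\varepsilon2\Gamma_{j,k}+b_j-2\gamma_j. \tag{10}
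$$

The last step uses $b_j=3\ell\gamma_j/\varepsilon$ and $\ell/\varepsilon\ge2$.

**The upper bound.** Fix $i$ and put $D_l^+=(T_{\tau+\varepsilon}\underline Y_l)_i$. This sequence is nondecreasing because $\underline Y_l$ is. By Assumption 3.1, $D_0^+\ge-B-\delta BH=Y_{i,0}$.

Suppose $Y_{i,k}>D_k^+$, and let $j-1$ be the last earlier time with $Y_{i,j-1}\le D_{j-1}^+$. Then $Y_{i,j}\le D_k^++2\gamma_j$, and $F_{i,l}\ge\tau+\varepsilon$ for $j\le l<k$. By (10) and (9),

$$
Y_{i,k}\le D_k^++b_j-\frac\varepsilon2\Gamma_{j,k}\le D_k^++b_k .
$$

So $Y_{i,k}-b_k\le D_k^+$ for every $k\le n$. Taking running maxima gives $\underline Y_k\le T_{\tau+\varepsilon}\underline Y_k$, and (1) gives $\underline Y_k\le Q(\tau+\varepsilon)$.

**The lower bound.** Assumption 3.1 and (1) give $Q(\tau-\varepsilon)\le BH$. We prove $\underline Y_k\ge Q(\tau-\varepsilon)-4Hb_k$ by induction on $k$. It holds for $k=0$. Assume it for all $l<k$, fix $i$, and put

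$$
D_l^-=Q_i(\tau-\varepsilon)-(4H-2)b_l .
$$

Then $D_0^-\le-BH=Y_{i,0}$. Since $4H\delta=4H-4$, the induction hypothesis gives $D_l^-\le(T_{\tau-\varepsilon}\underline Y_l)_i$ for $l<k$. By (9), $D_{l'}^--D_l^-\le0.4\,\varepsilon\Gamma_{l,l'}$ for $l\le l'$.

Suppose $Y_{i,k}<D_k^-$, and let $j-1$ be the last earlier time with $Y_{i,j-1}\ge D_{j-1}^-$. Then

$$
Y_{i,j}\ge D_j^--(1+0.65\,\varepsilon)\gamma_{j-1}\ge D_j^--2\gamma_j,
$$

and $F_{i,l}<\tau-\varepsilon$ for $j\le l<k$. By (10) and (9),

$$
Y_{i,k}\ge D_j^-+\frac\varepsilon2\Gamma_{j,k}-b_j\ge D_k^-+\frac{\varepsilon}{10}\Gamma_{j,k}-b_j\ge D_k^--b_k .
$$

The bound $Y_{i,k}\ge D_k^--b_k$ is trivial if $Y_{i,k}\ge D_k^-$. In either case,

$$
\underline Y_{i,k}\ge Y_{i,k}-b_k\ge Q_i(\tau-\varepsilon)-4Hb_k .\qquad\blacksquare
$$

### 6.3 Proof of Theorem 3.3

Throughout, $S$ is sufficiently large in terms of $\tau$ and $\eta$, and $\kappa=\min(\tau,1-\tau)$.

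**Step 1: The upper bounds.** Here $p=2S$. By Theorem 3.1, the empirical estimator succeeds with $n=\lceil\varepsilon^{-2}\log S\rceil$. It can be computed from the transition counts, which take $O(S^2\log n)$ bits, or from the sample, which takes $O(Sn\log S)$ bits. This proves the upper bound in (a).

For (b), apply Theorem 3.2 with $B=1$, $\ell=3\log S$ and $n=\lceil3/\lambda\rceil$. Then $n\lesssim H\varepsilon^{-2}\log S$ and $4Hb_n\le4He^{-3}<H/5$. The failure probability tends to zero as $S\to\infty$.

Round $Y$ to a grid of mesh $\varepsilon\gamma_n/4$ that contains $-H$. Since $|Y_{i,k}+H|\le2n\gamma_0$ and $\gamma_0/\gamma_n=O(1)$, each $Y_{i,k}$ takes $O(n/\varepsilon)$ possible values. Store $\underline Y_{i,k}$ through the time of its last increase and the value of $Y_i$ at that time. The total memory is $O(S\log(S/\varepsilon))$ bits.

**Step 2: The lower bound in (a).** In all the models below, $\top$ and a second state $\bot$ are absorbing, with values $H$ and $0$. Recall the notion of a decision state from the proof of Theorem 4.2. An $(\varepsilon,H/5)$-accurate estimate reveals the better action at every decision state. It therefore suffices to prove the lower bounds for naming these actions.

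At each of the other $S-2$ states, let one action lead to $\bot$ with probability $\tau-2\varepsilon$ and the other with probability $\tau+2\varepsilon$. Otherwise both lead to $\top$. At all levels in $[\tau-\varepsilon,\tau+\varepsilon]$, their values are $\delta H\ge H/2$ and $0$. Assign the two roles by independent fair coins.

For one state, the Kullback-Leibler divergence between the two laws of its data is at most $C_1n\varepsilon^2$, where $C_1$ depends only on $\tau$. Any test between two equally likely laws with divergence $D$ errs with probability at least $e^{-D}/4$ (Tsybakov, 2009, Lemma 2.6). The posterior of the coins is a product measure. So all choices are correct with probability at most

$$
\big(1-\tfrac14e^{-C_1n\varepsilon^2}\big)^{S-2}.
$$

This tends to zero if $C_1n\varepsilon^2\le\frac12\log S$.

**Step 3: The hard models for (b).** Let $r=\lceil6/\eta\rceil$. If $H<8(r+1)$, the claim follows from (a) after decreasing $c$. Assume now that $H\ge8(r+1)$, and choose the parameters as follows.

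- The number of unknown layers is $L=\lfloor H/(4(r+1))\rfloor\ge2$.
- The number $f=2^d$ is the largest power of two not exceeding $S^{1/(r+1)}$, and $W=f^r$.
- The number $K=f^{r'}$ is the largest power of $f$ not exceeding $\min(W,\varepsilon^{-2})$, and $N=WK$.
- The bias is $\rho=8\varepsilon/\kappa$, which is at most $1/2$.

Since $\eta/8\le1/(r+1)\le\eta/6$, we have $N\ge4^{-r}S^{-\eta/2}M^*$. Hence

$$
M/N\lesssim S^{-\eta/2},\qquad \rho^2K\lesssim1,\qquad 4\varepsilon f\le\tau . \tag{11}
$$

Let $\Theta=\{0,1\}^{rd}$, and write its elements as $z=(z^1,\dots,z^r)$ with blocks in $\{0,1\}^d$. Let $\mathcal W\subseteq\Theta$ consist of the $K$ vectors whose last $r-r'$ blocks vanish. Put $\chi_z(w)=(-1)^{z\cdot w}$.

The model is indexed by $\theta_1,\dots,\theta_L\in\Theta$, and we set $\theta_0=0$. Besides $\top$ and $\bot$, it has the states

$$
(j,l,z,\sigma),\qquad 0\le j\le L,\quad 0\le l\le r,\quad z\in\Theta,\quad\sigma\in\{-1,1\}.
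$$

At each of them the second action leads to $\bot$. The first action has the following transitions.

*Fixed states.* The state $(0,0,0,1)$ moves to $\top$. All other states $(0,0,z,\sigma)$, and all states $(j,0,z,-1)$, move to $\bot$.

*Probes.* For $j\ge1$, the state $(j,0,z,1)$ moves to $\top$ with probability $1-\tau-2\varepsilon-\kappa/2$ and to $\bot$ with probability $\tau+2\varepsilon-\kappa/2$. With the remaining probability $\kappa$ it moves to $(j-1,r,w,\sigma)$, where $(w,\sigma)\in\mathcal W\times\{-1,1\}$ has probability mass function

$$
\frac{1+\rho\,\mathbf 1\{z=\theta_j\}\,\sigma\,\chi_{\theta_{j-1}}(w)}{2K}. \tag{12}
$$

*Relays.* For $l\ge1$, the state $(j,l,z,\sigma)$ has the $f$ inputs

$$
\big(j,\ l-1,\ z[l\leftarrow g],\ \sigma(-1)^{z^l\cdot g}\big),\qquad g\in\{0,1\}^d,
$$

where $z[l\leftarrow g]$ is $z$ with block $l$ replaced by $g$. It moves to each input with probability $4\varepsilon$, to $\top$ with probability $1-\tau-2\varepsilon$, and otherwise to $\bot$.

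Finally, add a state $s_0$ whose two actions lead to $(L,r,e_1,1)$ and $(L,r,e_1,-1)$, where $e_1$ is the first unit vector. We have $(L+1)(r+1)+1\le H/2$, so there are at most $WH+3\le S$ states. Any remaining states lead to $\bot$.

To compute the values, call $\top$ *good* and $\bot$ *bad*. Call $(j,l,z,\sigma)$ good if

$$
z^{l'}=\theta_j^{l'}\ \text{ for all }l'>l\qquad\text{and}\qquad\sigma=(-1)^{\sum_{l'\le l}z^{l'}\cdot\theta_j^{l'}},
$$

and bad otherwise. Three facts follow from this definition.

- A probe is good exactly when $z=\theta_j$.
- A relay is good exactly when one of its inputs is good.
- The state $(j,r,w,\sigma)$ is good exactly when $\sigma=\chi_{\theta_j}(w)$.

Under (12), the successor $(j-1,r,w,\sigma)$ is therefore good with probability $(1+\rho)/2$ for the good probe, and $1/2$ for the other probes. Note that $\kappa\rho/2=4\varepsilon$. Thus, under the first action, every good state moves to a bad state with probability at most $\tau-2\varepsilon$. Every bad state does so with probability at least $\tau+2\varepsilon$.

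Apart from the absorbing states, the transition graph is acyclic. Fix a level in $[\tau-\varepsilon,\tau+\varepsilon]$ and use induction on the maximal number $t$ of steps to absorption. It shows that bad states have value $0$ and good states have value at least $\delta^tH$. From $s_0$ we have $t\le H/2$, so $\delta^t\ge1-t/H\ge1/2$. Hence $s_0$ is a decision state, and its better action reveals the first bit of $\theta_L$.

**Step 4: One layer and one block of rounds.** Give the algorithm a pair $(w,\sigma)$ drawn from (12) for every probe in every round. It can simulate all actual transitions from these pairs and its seed. So it suffices to treat algorithms that observe the pairs.

Consider the pairs $(w_{z,k},\sigma_{z,k})$, $z\in\Theta$, $k\le m$, of one layer over $m$ rounds. Under the null law $P_0$, let them be independent and uniform. For $e=(z,v)\in\Theta\times\mathcal W$, let $P_e$ have density

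$$
\Lambda_e=\prod_{k=1}^m\big(1+\rho\,\sigma_{z,k}\,\chi_v(w_{z,k})\big)
$$

with respect to $P_0$. There are $N$ indices $e$. The true law of layer $j$ is $P_e$, where $z=\theta_j$ and $v$ is the coordinate projection of $\theta_{j-1}$ on $\mathcal W$. Conditionally on all the $w_{z,k}$, under $P_0$, the variable $\Lambda_e$ has mean $1$ and second moment

$$
A=(1+\rho^2)^m .
$$

**Lemma 6.2** *Let $\Phi$ be a function of these data with at most $2^M$ values, where $M\ge1$. Let $d_e$ be the total variation distance between the laws of $\Phi$ under $P_e$ and $P_0$. Then*

$$
\frac1N\sum_ed_e\le7A^{1/2}\nu^{1/4},\qquad\text{where}\quad\nu=\rho^2(K\log N+2m)\frac MN .
$$

**Proof** We use the following concentration inequality (Boucheron et al., 2013, Theorem 6.10, rescaled). If $G$ is convex and $D$-Lipschitz in the Euclidean norm, and $\sigma$ is a vector of independent signs, then

$$
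\mathbb P\big(G(\sigma)>\mathbb EG(\sigma)+t\big)\le e^{-t^2/(8D^2)},\qquad t>0 .
$$

Take at most $2^M$ such functions, each with nonpositive mean. A union bound and integration show that their expected maximum is at most

$$
D\big(\sqrt{8M\log2}+\sqrt{2\pi}\big)\le5D\sqrt M. \tag{13}
$$

The log-likelihood ratio

$$
h_e=\log\Lambda_e=\frac m2\log(1-\rho^2)+\operatorname{artanh}(\rho)\sum_{k=1}^m\sigma_{z,k}\,\chi_v(w_{z,k})
$$

is an affine function of the signs. For $\beta>0$, let $\varphi(h)=\exp(h)$ for $h\le\log\beta$, and continue $\varphi$ along its tangent beyond that point. Then $\varphi$ is convex and $\beta$-Lipschitz, and $0\le\exp(h)-\varphi(h)\le\exp(2h)/\beta$.

Choose sets $E_e$ with $d_e=\mathbb E_0[\mathbf 1\{\Phi\in E_e\}(\Lambda_e-1)]$. For each value $\mu$ of $\Phi$, put

$$
G_\mu=\sum_{e:\,\mu\in E_e}\big(\varphi(h_e)-1\big).
$$

Then

$$
\sum_ed_e\le\frac{NA}\beta+\mathbb E_0\max_\mu G_\mu . \tag{14}
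$$

Condition on all the $w_{z,k}$. Each $G_\mu$ is then a convex function of the signs with nonpositive mean. Let $J=\max_{z,w}\#\{k:w_{z,k}=w\}$. For real numbers $x_{z,k}$, Parseval's identity on $\mathcal W$ and the Cauchy-Schwarz inequality give

$$
\sum_{z,v}\Big(\sum_kx_{z,k}\chi_v(w_{z,k})\Big)^2=K\sum_{z,w}\Big(\sum_{k:\,w_{z,k}=w}x_{z,k}\Big)^2\le KJ\sum_{z,k}x_{z,k}^2 .
$$

Since $\operatorname{artanh}(\rho)\le2\rho$, each $G_\mu$ is $2\beta\rho\sqrt{NKJ}$-Lipschitz.

The variable $J$ is the maximum of $N$ variables with law $\mathrm{Bin}(m,1/K)$. Hence

$$
\mathbb E_0J\le\log\mathbb E_0\exp(J)\le\log N+2m/K .
$$

By (13), (14) and Jensen's inequality,

$$
\frac1N\sum_ed_e\le\frac A\beta+10\beta\sqrt\nu .
$$

Optimizing over $\beta$ proves the lemma. ■

**Step 5: At most one layer per block.** We may assume $M\ge1$. Set

$$
m=\Big\lfloor\frac{\eta\log S}{48\rho^2}\Big\rfloor .
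$$

Then $A\le S^{\eta/48}$, and (11) gives $\nu\lesssim S^{-\eta/2}\log S$.

Draw $\theta_1,\dots,\theta_L$ independently and uniformly. Suppose that an $M$-bit algorithm finds the first bit of $\theta_L$ with probability at least $2/3$ within $(L-1)m$ rounds. By fixing its seed we may take it to be deterministic. Add idle rounds if needed, and divide the stream into $L-1$ blocks of $m$ rounds. Let $\mu_t$ be the memory state after block $t$.

Given $\theta$, let $P^{(j)}$ be the law of one block in which layers $1,\dots,j$ follow (12) and all later layers follow $P_0$, independently. This law depends only on $\theta_1,\dots,\theta_j$. For $0\le t\le L-1$, define experiment $t$ as follows: given $\theta$, the blocks are independent, and block $t'$ has law $P^{(t')}$ if $t'\le t$ and law $P^{(L)}$ otherwise.

Experiment $0$ is the true one. In experiment $L-1$ the data are independent of $\theta_L$, so the success probability is $1/2$. We show that consecutive experiments have nearly the same success probability.

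Experiments $t-1$ and $t$ differ only in block $t$. In both, $(\mu_{t-1},\theta_1,\dots,\theta_{t-1})$ is independent of $(\theta_t,\dots,\theta_L)$. Given $\mu_{t-1}$, the state $\mu_t$ is a function $\Phi$ of block $t$ with at most $2^M$ values. Let $D_{t,j}$ be the total variation distance between the laws of this function under $P^{(j)}$ and $P^{(j-1)}$. It depends on $\theta$ and $\mu_{t-1}$. Given $\theta$ and $\mu_t$, the rest of the run has the same law in both experiments. By the triangle inequality, their success probabilities differ by at most

$$
\sum_{j=t+1}^L\mathbb ED_{t,j}. \tag{15}
$$

Fix $j\ge t+1$, and condition on $\mu_{t-1}$ and $\theta_1,\dots,\theta_{j-2}$. Since $j-1\ge t$, the pair $(\theta_{j-1},\theta_j)$ is still uniform. So the index $e$ of the law of layer $j$ is uniform over its $N$ values.

Let $\Xi$ denote the data of the block from all layers other than $j$. Under $P^{(j)}$ and $P^{(j-1)}$, it has the same law and is independent of layer $j$. This law has a density $\Lambda'$ with respect to the law of $\Xi$ under $P^{(j-2)}$. The density is the likelihood ratio of layer $j-1$, so $\mathbb E^{(j-2)}[(\Lambda')^2]=A$.

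Let $d_e(\Xi)\in[0,1]$ be the distance in Lemma 6.2 for the function $\Phi$ with $\Xi$ held fixed. Convexity of total variation and the Cauchy-Schwarz inequality give

$$
D_{t,j}\le\mathbb E^{(j-2)}\big[\Lambda'\,d_e(\Xi)\big]\le\big(A\,\mathbb E^{(j-2)}d_e(\Xi)\big)^{1/2}.
$$

Under our conditioning, neither $P^{(j-2)}$ nor $\Phi$ depends on $(\theta_{j-1},\theta_j)$. By Jensen's inequality we may therefore average over $e$ inside the last expectation. Applying Lemma 6.2 for each value of $\Xi$ yields

$$
\mathbb ED_{t,j}\le\sqrt7\,A^{3/4}\nu^{1/8}.
$$

Now sum (15) over $t$. The true success probability exceeds $1/2$ by at most

$$
\sqrt7\,L^2A^{3/4}\nu^{1/8}\lesssim S^{\eta/32+\eta/64-\eta/16}(\log S)^{1/8}=S^{-\eta/64}(\log S)^{1/8}.
$$

For large $S$ this is less than $1/6$, a contradiction. Therefore

$$
n^*(M)>(L-1)m\ge c\,H\varepsilon^{-2}\log S .\qquad\blacksquare
$$
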